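# Sharp limits on Hessian modifications that preserve descent in sequential quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov proved that short steps of sequential quadratic programming (SQP) with the exact Hessian are descent directions for the $l_1$-penalty function, near a solution that has a unique multiplier and satisfies the second-order sufficient condition. Under the same assumptions, we determine how far the matrix can be changed. Without strict complementarity, making the Hessian *more* positive can turn the step into an ascent direction for every penalty parameter. Let the curvature of the Lagrangian be at least $\sigma>0$ on the critical cone and at least $-\rho\le0$ on its span. We find exactly which shifts $\tau I$, $\tau\ge0$, destroy descent for some problem with these bounds and some short stationary point of the subproblem. There are none if $\rho<(2+2\sqrt2)\sigma$, while for $\rho\ge5\sigma$ they fill the interval from $4\rho\sigma^2/(\rho-\sigma)^2$ to $\rho(\rho-3\sigma)/(\rho+\sigma)$. For an individual problem, the harmful shifts can form any finite union of compact intervals in $(0,\infty)$. The augmented Lagrangian term is always safe with two weakly active constraints, but not with three. Symmetric errors in the Hessian are safe up to the norm $\sigma^2/(2(\rho+\sigma))$, and this bound is sharp.

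**Keywords:** sequential quadratic programming; penalty function; descent direction; Hessian modification; weakly active constraints

**AMS Subject Classification:** 90C30; 90C33; 90C55; 65K05

## 1. Introduction

Given smooth $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$, consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad g(x)\le0. \tag{1}$$

At a point $x^k$, sequential quadratic programming (SQP) computes a stationary point $p^k$, with multipliers $(\tilde\lambda^k,\tilde\mu^k)$, of the subproblem

$$\begin{array}{ll}\text{minimize}&\langle f'(x^k),p\rangle+\frac12\langle H_kp,p\rangle\\ \text{subject to}&h(x^k)+h'(x^k)p=0,\quad g(x^k)+g'(x^k)p\le0.\end{array} \tag{2}$$

The symmetric matrix $H_k$ models the Hessian of the Lagrangian
$$L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle.$$
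Linesearch methods then reduce the penalty function $\varphi_c=f+c\psi$ along $p^k$, where $\psi(x)=\|h(x)\|_1+\|\max\{0,g(x)\}\|_1$. The usual requirement on the penalty parameter is

$$c_k\ge\|(\tilde\lambda^k,\tilde\mu^k)\|_\infty+\bar c \tag{3}$$

with a fixed $\bar c>0$. The direction is suitable if, for a fixed $\gamma>0$,

$$\varphi_{c_k}'(x^k;p^k)\le\Delta_k\le-\gamma\|p^k\|^2,\qquad \Delta_k=\langle f'(x^k),p^k\rangle-c_k\psi(x^k). \tag{4}$$

Uniformly positive definite matrices give (4), but exact Hessians are often indefinite. Izmailov and Solodov [7, Theorem 3.2] showed that the exact Hessian nevertheless gives (4) for short steps, near a solution that has a unique multiplier and satisfies the second-order sufficient condition (SOSC). For equality constraints they allowed other matrices too, including the augmented Lagrangian Hessian [7, Theorem 4.1]. In that case, what matters is positivity on the null space of the constraint Jacobian; see also [9, p. 542]. For inequality constraints, their proof relies on the superlinear accuracy of the Newton step, and so does not cover modifications of fixed size.

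Such modifications are common. The methods in [2, 3] and the model algorithm in [7] test the computed direction and add a multiple of the identity when the test fails. Other convexification schemes are described in [4], and the experiments in [7] use finite-difference Hessians. It is known that a nonconvex subproblem need not produce descent, which is why Gould and Robinson [5] impose a descent constraint. Still, once the exact Hessian is known to work, one might expect every larger matrix to work as well, and also every matrix whose error is small compared with the constant in SOSC.

We show that both expectations are false, and we find the exact limits. Let $\sigma>0$ and $-\rho\le0$ be lower bounds on the curvature of the Lagrangian on the critical cone and on its span, respectively. Under the assumptions of [7, Theorem 3.2], we prove the following.

- The shifts $\tau I$, $\tau\ge0$, that can destroy descent form an explicit, possibly empty, interval. For large $\rho/\sigma$ it extends from about $4\sigma^2/\rho$ to about $\rho-4\sigma$ (Theorem 3.3).
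- The sets of harmful shifts of individual problems are exactly the finite unions of compact intervals in $(0,\infty)$ (Theorem 3.4).
- If the critical cone has three or more facets, a positive semidefinite term is safe for all objective functions only if it vanishes on that cone. In particular, the augmented Lagrangian option extends to two weakly active constraints, but not to three (Theorem 4.1 and Corollary 4.2).
- The largest error in the Hessian that is always tolerated is $\sigma^2/(2(\rho+\sigma))$ (Theorem 4.3). For equality constraints, every error below $\sigma$ is tolerated.

All the failures require strict complementarity to be violated. They occur at feasible points arbitrarily close to the solution, so no rule for the penalty parameter can prevent them. As in [7], any short stationary point of (2) is allowed. Example 3.1 shows that, for large $\rho/\sigma$, requiring global solutions changes the extreme harmful shifts by at most constant factors. We are not aware of earlier results of this kind.

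Section 2 reduces the descent property to a complementarity problem on the critical cone. Section 3 treats shifts by multiples of the identity. Section 4 treats other positive semidefinite terms and arbitrary errors. Section 5 shows that the loss of descent can persist along an entire run of an algorithm.

## 2. On the descent property for general matrices

The following assumptions are in force throughout. The functions $f$, $h$ and $g$ are twice differentiable near a stationary point $\bar x$ of (1), with second derivatives continuous at $\bar x$. The associated multiplier $(\bar\lambda,\bar\mu)$ is unique, and SOSC holds.

Let $A$ be the set of inequality constraints active at $\bar x$. Put $A_+=\{i\in A\mid\bar\mu_i>0\}$, and let $A_0=A\setminus A_+$ be the set of weakly active constraints. By [8], uniqueness of the multiplier is equivalent to the Mangasarian–Fromovitz constraint qualification (MFCQ) at $\bar x$ for the system

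$$h(x)=0,\quad g_{A_+}(x)=0,\quad g_{A_0}(x)\le0. \tag{5}$$

The Hessian and the critical cone are

$$Q=\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda,\bar\mu),\qquad C=\{\xi\mid h'(\bar x)\xi=0,\ g'_{A_+}(\bar x)\xi=0,\ g'_{A_0}(\bar x)\xi\le0\}.$$

We write $C^*=\{w\mid\langle w,\xi\rangle\ge0\ \ \forall\xi\in C\}$. SOSC means that, for some $\sigma>0$ and $\rho\ge0$,

$$\langle Q\xi,\xi\rangle\ge\sigma\|\xi\|^2\quad\forall\xi\in C,\qquad \langle Q\xi,\xi\rangle\ge-\rho\|\xi\|^2\quad\forall\xi\in\operatorname{span}C. \tag{6}$$

We also use a standard estimate [6, Lemma 6.8]. For every stationary point of (2), condition (3) implies

$$\varphi'_{c_k}(x^k;p^k)\le\Delta_k\le-\langle H_kp^k,p^k\rangle-\bar c\,\psi(x^k). \tag{7}$$

Call a symmetric matrix $H$ *admissible* if $\langle H\xi,\xi\rangle>0$ for all $\xi\in C\setminus\{0\}$. In that case, $p=0$ is a strict local minimizer of (2) for $(x^k,H_k)=(\bar x,H)$. Under MFCQ such minimizers persist under small perturbations [11]. Hence (2) has local minimizers tending to zero as $(x^k,H_k)\to(\bar x,H)$.

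**Definition 2.1.** An admissible matrix $H$ has the *descent property* if for every $\bar c>0$ there exist $\delta,\gamma>0$ such that (4) holds whenever $\|x^k-\bar x\|\le\delta$, $\|H_k-H\|\le\delta$, $p^k$ is a stationary point of (2) with $\|p^k\|\le\delta$, and $c_k$ satisfies (3).

The scaled limit of (2) will turn out to be the following problem: given $\xi$, find $\eta$ such that

$$\eta\in C,\qquad w:=Q\xi+H(\eta-\xi)\in C^*,\qquad\langle w,\eta\rangle=0. \tag{8}$$

We call $(\xi,\eta)$ a *nondescent pair* if $\xi\in C\setminus\{0\}$, (8) holds, and $\langle Q\xi,\eta-\xi\rangle\ge0$. If the last inequality is strict, we call it an *ascent pair*.

Put $\Omega=H-Q$ and $d=\xi-\eta$, so that
$$w=Q\xi-Hd=Q\eta-\Omega d=H\eta-\Omega\xi.$$
A nondescent pair has $\langle w,d\rangle=\langle w,\xi\rangle\ge0$, and therefore

$$\langle Q\eta,\eta\rangle=\langle\Omega d,\eta\rangle,\qquad \langle Q\eta,d\rangle\ge\langle\Omega d,d\rangle,\qquad \langle Hd,d\rangle\le\langle Q\xi,d\rangle\le0. \tag{9}$$

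By SOSC, the last inequality gives $\eta\ne0$, and the equality then gives $d\ne0$. Thus $d\notin C\cup(-C)$ when $H$ is admissible.

The next two proofs use the normalization argument of [7, Theorem 3.2], with (8) taking the place of the superlinear estimate used there. The sequences involved need not come from an algorithm.

**Lemma 2.2.** *Let $H$ be admissible, $x^k\to\bar x$ and $H_k\to H$. Let $p^k\to0$ be stationary points of (2) with multipliers $(\tilde\lambda^k,\tilde\mu^k)$, and suppose that*

$$t_k:=\|(x^k-\bar x,\ x^k+p^k-\bar x,\ \tilde\lambda^k-\bar\lambda,\ \tilde\mu^k-\bar\mu)\|>0.$$

*Then, along a subsequence, $t_k\to0$ and $(x^k-\bar x,\,x^k+p^k-\bar x)/t_k\to(\xi,\eta)$, where $\xi\ne0$ and (8) holds.*

*Proof.* Along a subsequence, the vectors defining $t_k$, divided by $t_k$, converge to some $(\xi,\eta,\zeta,\nu)\ne0$. Stationarity in (2) can be written as

$$\frac{\partial L}{\partial x}(x^k,\bar\lambda,\bar\mu)+H_kp^k+(h'(x^k))^{\mathrm T}(\tilde\lambda^k-\bar\lambda)+(g'(x^k))^{\mathrm T}(\tilde\mu^k-\bar\mu)=0. \tag{10}$$

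Dividing by $t_k$ and passing to the limit gives
$$w+(h'(\bar x))^{\mathrm T}\zeta+(g'(\bar x))^{\mathrm T}\nu=0.$$
Moreover, $\nu_{A_0}\ge0$ and $\nu_i=0$ for $i\notin A$. If $(\xi,\eta)=0$, then $(\bar\lambda,\bar\mu)+s(\zeta,\nu)$ is a second multiplier for small $s>0$. Hence $(\xi,\eta)\ne0$, which forces $t_k\to0$. In particular, $\tilde\mu^k_{A_+}>0$ for large $k$.

For $i\in A$ we have
$$g_i(x^k)+\langle g_i'(x^k),p^k\rangle=t_k\langle g_i'(\bar x),\eta\rangle+o(t_k),$$
and similarly for $h$. Feasibility and complementarity in (2) now give $\eta\in C$, and $\langle g_i'(\bar x),\eta\rangle=0$ whenever $\nu_i>0$. This proves (8).

Finally, if $\xi=0$, then (8) yields $\langle H\eta,\eta\rangle=0$. So $\eta=0$, which was excluded. □

**Theorem 2.3.** *An admissible matrix has the descent property if and only if it has no nondescent pair.*

*Proof.* If $p^k$ satisfies the linearized constraints for $h$ and $g_{A_+}$ as equalities, then

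$$\langle f'(x^k),p^k\rangle=\Big\langle\frac{\partial L}{\partial x}(x^k,\bar\lambda,\bar\mu),p^k\Big\rangle+\langle\bar\lambda,h(x^k)\rangle+\langle\bar\mu,g(x^k)\rangle. \tag{11}$$

Suppose that the descent property fails for some $\bar c>0$. Then there exist $x^k\to\bar x$, $H_k\to H$, stationary points $p^k\to0$ and $c_k$ satisfying (3), with $\Delta_k>-\|p^k\|^2/k$. This implies $p^k\ne0$, so we may pass to the subsequence of Lemma 2.2.

By (7), $\psi(x^k)=O(t_k^2)$. Hence $h'(\bar x)\xi=0$ and $g_A'(\bar x)\xi\le0$. For large $k$, (11) applies and $c_k\ge\|(\bar\lambda,\bar\mu)\|_\infty$. Therefore

$$-\frac{\|p^k\|^2}{k}<\Delta_k\le t_k^2\langle Q\xi,\eta-\xi\rangle-\sum_{i\in A_+}\bar\mu_i\max\{0,-g_i(x^k)\}+o(t_k^2).$$

It follows that $\langle Q\xi,\eta-\xi\rangle\ge0$ and that the sum is $O(t_k^2)$. The latter gives $g'_{A_+}(\bar x)\xi=0$. Thus $\xi\in C$, and $(\xi,\eta)$ is a nondescent pair.

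Conversely, let $(\xi,\eta)$ be a nondescent pair, and let $t_k\downarrow0$. By MFCQ there are points $x^k=\bar x+t_k\xi+o(t_k)$ satisfying (5). They are feasible in (1) for large $k$.

Let $C_k$ be the set of $\chi$ for which the step $\bar x+t_k\chi-x^k$ satisfies the linearization of (5) at $x^k$. After division by $t_k$, the data of this linear system converge to those defining $C$. The solution set of a linear system satisfying MFCQ depends continuously on the data [10]. Hence the projections $\eta^k$ of $\eta-w$ onto $C_k$ converge to its projection onto $C$, which is $\eta$ by (8). They satisfy

$$\eta^k-\eta+w+(h'(x^k))^{\mathrm T}\zeta^k+(g'(x^k))^{\mathrm T}\nu^k=0.$$

Here $\nu_i^k=0$ for $i\notin A$, and $\nu^k_{A_0}\ge0$ is complementary to the inequalities defining $C_k$. By MFCQ, the sequence $(\zeta^k,\nu^k)$ is bounded.

Put
$$p^k=\bar x+t_k\eta^k-x^k,\qquad(\tilde\lambda^k,\tilde\mu^k)=(\bar\lambda,\bar\mu)+t_k(\zeta^k,\nu^k).$$
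For large $k$, the feasibility, sign and complementarity conditions for (2) hold. With $H$ in place of $H_k$, the left-hand side of (10) is a vector $r^k=o(t_k)$.

Since $\|p^k\|/t_k\to\|d\|>0$, there are symmetric matrices $E_k\to0$ with $E_kp^k=-r^k$; one can take scaled reflections. Then $p^k$ is stationary in (2) for $H_k=H+E_k$. By (11),
$$\Delta_k=t_k^2\langle Q\xi,\eta-\xi\rangle+o(t_k^2).$$
So, for every $\gamma>0$, (4) fails for large $k$. □

**Corollary 2.4.** *An admissible matrix $H=Q+\Omega$ has the descent property if $H$ is positive definite on $\operatorname{span}C$, or if $\langle\Omega\xi,\xi\rangle=0$ for all $\xi\in C$.*

*Proof.* Suppose that a nondescent pair exists. In the first case, (9) gives $d=0$. In the second, polarization gives $\langle\Omega d,\eta\rangle=0$, and (9) gives $\eta=0$. Both conclusions were excluded above. □

Taking $\Omega=0$ recovers the descent assertion of [7, Theorem 3.2], and shows that modifications tending to zero are eventually harmless. If $C$ is a subspace, as under strict complementarity, every admissible matrix has the descent property.

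*Remark 1.* Our examples will be *conic quadratic programs*

$$\text{minimize }\tfrac12\langle Qx,x\rangle\quad\text{subject to }x\in C, \tag{12}$$

where $C$ is defined by $n$ linearly independent homogeneous linear inequalities, and (6) holds. Here $\bar x=0$ is the unique global solution, $\bar\mu=0$, and the critical cone is $C$.

For $x^k=\xi\in C$ and $H_k=H$, the stationary points of (2) are exactly the vectors $p^k=\eta-\xi$ with $\eta$ satisfying (8). The segment from $\xi$ to $\eta$ is feasible, so
$$\varphi_c'(\xi;\eta-\xi)=\langle Q\xi,\eta-\xi\rangle\quad\text{for every }c.$$
By homogeneity, an ascent pair gives ascent directions arbitrarily close to $\bar x$, with $H_k$ exactly equal to $H$.

For admissible $H$, the subproblem has a global solution. All solutions of (8) satisfy $\|\eta\|=O(\|\xi\|)$, because $\langle H\eta,\eta\rangle=\langle\Omega\xi,\eta\rangle$. Consequently, if all stationary points give ascent at $\xi$, the same is true at all nearby points of $C$.

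## 3. On shifts by multiples of the identity

For $\tau\ge0$, the matrix $Q+\tau I$ is admissible. We call the shift $\tau$ *harmful* if this matrix lacks the descent property. By Corollary 2.4, neither $\tau=0$ nor any $\tau>\rho$ is harmful. Intermediate shifts can be, even when the subproblem has only one stationary point.

*Example 3.1.* Consider (12) with $C=\mathbb R^3_+$, $M\ge54$ and

$$Q=\begin{pmatrix}1&M&1\\M&2&-1\\1&-1&2\end{pmatrix}.$$

Since $\langle Qx,x\rangle=\|x\|^2+(x_2-x_3)^2+2x_1(Mx_2+x_3)$, condition (6) holds with $\sigma=1$ and $\rho=M$.

Let $\tau>0$, $H=Q+\tau I$, $T=\tau+2$ and $\xi=(1,0,T)$. In (8) we have
$$Tw_1-w_3=(T(1+\tau)-1)\eta_1+(TM+1)\eta_2.$$
Thus $\eta_1>0$ would imply $w_1>0$, and so $\eta_1=0$. The subproblem is strictly convex in the other two variables. Hence (8) has the unique solution
$$\eta=\frac{\tau T}{T^2-1}\,(0,1,T),$$
which gives the global solution of (2). From $Q\xi=(1+T,\,M-T,\,1+2T)$ we obtain

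$$(T^2-1)\langle Q\xi,\eta-\xi\rangle=T(M\tau-6T^2)+(T+1)^2.$$

This is positive whenever $6(\tau+2)^2\le M\tau$, and in particular for all $\tau\in[54/M,\,M/54]$. The exact Hessian solves this problem in one step, while each of these shifts produces an ascent direction at $\xi$.

We now determine the exact range. For $\kappa\ge0$, define

$$W(\kappa)=\begin{cases}\varnothing,&\kappa<2+2\sqrt2,\\[4pt] \left[\dfrac{\kappa(\kappa+2-\sqrt{\kappa^2-4\kappa-4})}{4(\kappa+1)},\ \dfrac{\kappa(\kappa+2+\sqrt{\kappa^2-4\kappa-4})}{4(\kappa+1)}\right],&2+2\sqrt2\le\kappa<5,\\[12pt] \left[\dfrac{4\kappa}{(\kappa-1)^2},\ \dfrac{\kappa(\kappa-3)}{\kappa+1}\right],&\kappa\ge5.\end{cases}$$

**Lemma 3.2.** *Let $\kappa\ge0$ and $\tau>0$. The system*

$$r>0,\qquad\beta\ge\max\{\tau,2r+1\},\qquad(\beta+\kappa r)^2\le\tau(\kappa+1)r(\kappa-\beta) \tag{13}$$

*has a solution $(r,\beta)$ if and only if $\tau\in W(\kappa)$. If $\tau$ is an interior point of $W(\kappa)$, there is a solution with all inequalities strict.*

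*Proof.* A solution has $\tau\le\beta<\kappa$ and
$$4\beta\kappa r\le(\beta+\kappa r)^2<\beta(\kappa+1)r\kappa,$$
so $\kappa>3$. The inclusion $\tau\in W(\kappa)$ also implies $\kappa>3$ and $\tau<\kappa$. We therefore assume these two inequalities.

The best choice of $\beta$ is $\max\{\tau,2r+1\}$. So (13) is solvable exactly when $R(r)\le\tau$ for some $r\in(0,(\kappa-1)/2)$, where $R=\max\{R_1,R_2\}$ and

$$R_1(r)=\frac{(1+(\kappa+2)r)^2}{(\kappa+1)r(\kappa-1-2r)}=\frac{\kappa}{(\kappa-1)^2}\,J\!\left(\frac{\kappa(\kappa+1)r}{\kappa-1-2r}\right),$$

$$R_2(r)=\frac{(\tau+\kappa r)^2}{(\kappa+1)r(\kappa-\tau)}=\frac{\kappa\tau}{(\kappa+1)(\kappa-\tau)}\,J\!\left(\frac{\kappa r}{\tau}\right),$$

with $J(z)=z+2+1/z$. Each $R_j$ decreases for $r\le r_j$ and increases for $r\ge r_j$, where
$$r_1=\frac{\kappa-1}{\kappa^2+\kappa+2},\qquad r_2=\frac\tau\kappa.$$
With $r_0=(\tau-1)/2$, we have $R=R_2$ for $r\le r_0$ and $R=R_1$ for $r\ge r_0$. Put

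$$\tau_1=\frac{\kappa(\kappa+3)}{\kappa^2+\kappa+2}<\tau_2=\frac{\kappa}{\kappa-2}.$$

There are three cases.

(i) If $\tau\le\tau_1$, then $r_0\le r_1$, and $R$ is minimal at $r_1$. Solvability means that $\tau\ge\tau_-:=4\kappa/(\kappa-1)^2$.

(ii) If $\tau\ge\tau_2$, then $r_2\le r_0$, and $R$ is minimal at $r_2$. Solvability means that $\tau\le\tau_+:=\kappa(\kappa-3)/(\kappa+1)$.

(iii) If $\tau_1\le\tau\le\tau_2$, then $r_1\le r_0\le r_2$, and $R$ is minimal at $r_0$. Put $q(\tau)=2(\kappa+1)\tau^2-\kappa(\kappa+2)\tau+\kappa^2$. Expansion gives

$$(\tau+\kappa r_0)^2-\tau(\kappa+1)r_0(\kappa-\tau)=\tfrac14(\tau+1)q(\tau). \tag{14}$$

So solvability means that $q(\tau)\le0$.

The difference $\tau_1-\tau_-$ has the sign of $(\kappa-5)(\kappa+1)^2$. The difference $\tau_+-\tau_2$ has the sign of $(\kappa-5)(\kappa-1)$.

Let $\kappa<5$. Then cases (i) and (ii) give no solutions, so solvability implies $q(\tau)\le0$, which is the inclusion $\tau\in W(\kappa)$. Conversely, this inclusion implies $\tau\ge\kappa/4>1$, and $(r_0,\tau)$ solves (13) by (14).

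Let $\kappa\ge5$. Then cases (i) and (ii) give the nonempty intervals $[\tau_-,\tau_1]$ and $[\tau_2,\tau_+]$. The points $\tau_1$ and $\tau_2$ also belong to case (iii), so $q\le0$ at both. Hence $q<0$ strictly between them, and the solvability set is $[\tau_-,\tau_+]$.

In every case, $\min R<\tau$ at interior points of $W(\kappa)$. A slight increase of $\beta$ then makes all inequalities in (13) strict. □

The following is our main result.

**Theorem 3.3.** *Let $\sigma>0$, $\rho\ge0$, $\tau\ge0$ and $\kappa=\rho/\sigma$.*

*(a) If $\tau/\sigma\notin W(\kappa)$, then $Q+\tau I$ has the descent property for every problem satisfying the assumptions of Section 2 and the bounds (6).*

*(b) If $\tau/\sigma\in W(\kappa)$, then $\tau$ is harmful for some problem (12) with $n=2$ satisfying (6). If $\tau/\sigma$ is an interior point of $W(\kappa)$, this problem can be chosen to have an ascent pair for which $\eta-\xi$ is a strict local minimizer of the subproblem.*

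*Proof.* Dividing $Q$ and $\tau$ by $\sigma$, we may assume that $\sigma=1$ and $\rho=\kappa$. The case $\tau=0$ is covered by Corollary 2.4, so let $\tau>0$.

(a) By Theorem 2.3 and Lemma 3.2, it suffices to derive a solution of (13) from a nondescent pair. Scale the pair so that $\|d\|=1$, and put
$$r=\langle\eta,d\rangle,\qquad\beta=\langle Q\eta,d\rangle.$$
With $\Omega=\tau I$, the relations (9) give

$$\langle Q\eta,\eta\rangle=\tau r>0,\qquad\beta\ge\tau,\qquad\langle Qd,d\rangle\le-\beta.$$

Applying the first bound in (6) to $\eta$ and to $\xi=\eta+d$, we obtain

$$\|\eta\|^2\le\tau r,\qquad\|\eta\|^2\le\tau r+\beta-2r-1. \tag{15}$$

The form $Q+\kappa I$ is positive semidefinite on $\operatorname{span}C$. The Cauchy–Schwarz inequality for this form yields

$$(\beta+\kappa r)^2\le(\tau r+\kappa\|\eta\|^2)(\kappa-\beta). \tag{16}$$

In particular, $\kappa>\beta$. If $\beta\ge2r+1$, then (16) and the first inequality in (15) give (13).

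Suppose instead that $\beta<2r+1$, and consider the strictly concave function

$$F(s)=\big(\tau(\kappa+1)s+\kappa(\beta-2s-1)\big)(\kappa-\beta)-(\beta+\kappa s)^2.$$

By (16) and the second inequality in (15), $F(r)\ge0$. Also,
$$F(-1)=(\kappa-\beta)(\kappa+1)(\beta-\tau)\ge0.$$
The point $r'=(\beta-1)/2$ lies strictly between $-1$ and $r$, so $F(r')>0$. This says that
$$(\beta+\kappa r')^2<\tau(\kappa+1)r'(\kappa-\beta).$$
Hence $r'>0$, and $(r',\beta)$ solves (13).

(b) Let $(r,\beta)$ solve (13), with strict inequalities in the interior case. Choose $\beta'\ge\beta$ such that

$$2\beta-\beta'\ge2r+1,\qquad(\beta+\kappa r)^2\le\tau(\kappa+1)r(\kappa-\beta'). \tag{17}$$

The choice $\beta'=\beta$ is always possible. In the interior case we take $\beta'>\beta$.

The last inequality in (13) implies $\kappa r+2\beta<\tau(\kappa+1)$, and therefore $r<\tau$. So there are linearly independent $d,\eta\in\mathbb R^2$ with
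$$\|d\|=1,\qquad\langle\eta,d\rangle=r,\qquad\|\eta\|^2=\tau r.$$
Put $\xi=\eta+d$ and $C=\operatorname{cone}\{\xi,\eta\}$. Define the symmetric matrix $Q$ by

$$\langle Q\eta,\eta\rangle=\tau r,\qquad\langle Q\eta,d\rangle=\beta,\qquad\langle Qd,d\rangle=-\beta'.$$

In the basis $(\xi,\eta)$, the form $Q-I$ has diagonal entries $2\beta-\beta'-2r-1\ge0$ and $0$, and off-diagonal entry $\beta-r>0$. It is thus nonnegative on $C$. In the basis $(\eta,d)$, the form $Q+\kappa I$ has a positive first diagonal entry and, by (17), a nonnegative determinant. This proves (6).

For $w=Q\eta-\tau d$ we have $\langle w,\eta\rangle=0$ and $\langle w,\xi\rangle=\beta-\tau\ge0$. So (8) holds. Moreover,
$$\langle Q\xi,\eta-\xi\rangle=\beta'-\beta\ge0,$$
and $\tau$ is harmful by Theorem 2.3.

In the interior case, the last two inequalities are strict. The critical cone of the subproblem is then the line spanned by $\eta$, on which $Q+\tau I$ is positive definite. Thus $\eta-\xi$ is a strict local minimizer. □

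*Remark 2.* For large $M$, the interval $W(M)$ is approximately $[4/M,\,M]$. The single problem in Example 3.1 reaches both endpoints up to constant factors, with subproblems having a unique stationary point. Hence no choice of subproblem solver can improve the order of either endpoint.

Theorem 3.3 describes the union of the harmful sets over a class of problems. For one problem, descent can be lost and regained any finite number of times as $\tau$ increases. Below, a point counts as a compact interval.

**Theorem 3.4.** *A set is the set of harmful shifts of some problem satisfying the assumptions of Section 2 if and only if it is a finite union of compact intervals contained in $(0,\infty)$. Every such set is realized by a problem of the form (12).*

*Proof.* By Theorem 2.3, the harmful set is the projection of the set of triples $(\tau,\xi,\eta)$ such that $\tau\ge0$, $\|\xi\|=1$, and $(\xi,\eta)$ is a nondescent pair for $Q+\tau I$. This set of triples is closed and semialgebraic. On it, $0<\tau\le\rho$ by Corollary 2.4, and $\|\eta\|\le1$ by the equality in (9). Its projection is therefore compact, and it is semialgebraic by the Tarski–Seidenberg theorem [1]. This proves necessity.

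For sufficiency, take unit vectors $u,v\in\mathbb R^2$ with $\langle u,v\rangle=\omega:=3/5$. Consider (12) with

$$C=\operatorname{cone}\{u,v\},\qquad\langle Qu,u\rangle=\langle Qv,v\rangle=1,\qquad\langle Qu,v\rangle=M\ge3.$$

We compute its harmful set.

First, if a nondescent pair exists for $H=Q+\tau I$, then one exists with $\eta$ on an edge of $C$. Indeed, let $\eta=\eta_1u+\eta_2v$ with $\eta_1,\eta_2>0$, so that $w=0$. By (9), $H$ is not positive definite. Hence $\theta:=(M+\tau\omega)/(1+\tau)\ge1$. Put
$$\eta'=(\eta_2+\theta\eta_1)v,\qquad\eta''=(\eta_1+\theta\eta_2)u.$$
We have
$$\langle H(\eta'-\eta),v\rangle=0,\qquad\langle H(\eta'-\eta),u\rangle=(1+\tau)(\theta^2-1)\eta_1\ge0.$$
So $\eta'$ solves (8), and by symmetry so does $\eta''$. Now $\eta$ is a combination of $\eta'$ and $\eta''$ with positive coefficients of sum at most one. Since $\langle Q\xi,\eta\rangle\ge\langle Q\xi,\xi\rangle>0$, one of $(\xi,\eta')$ and $(\xi,\eta'')$ is a nondescent pair.

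By symmetry we may thus take $\eta=tv$ with $t>0$. Since $d\notin C\cup(-C)$, we may scale so that $\xi=u+sv$ with $s\ge0$. Then (8) becomes

$$t=\frac{\tau(\omega+s)}{1+\tau},\qquad s\ge s_M(\tau):=\max\left\{0,\ \frac{\tau(1-\omega^2)-(M\omega-1)}{M-\omega}\right\}.$$

The nondescent condition $t(M+s)\ge1+2Ms+s^2$ becomes

$$s^2+\big(2M+\tau(M-\omega)\big)s+1-\tau(M\omega-1)\le0.$$

The left-hand side increases with $s\ge0$. Denote its value at $s=s_M(\tau)$ by $G_M(\tau)$. The harmful set is $\{\tau>0\mid G_M(\tau)\le0\}$. Since $s_M$ is nonnegative, nondecreasing and convex, $G_M$ is convex on $(0,\infty)$. So this set is an interval.

Let $M=3$. For $\tau\le5/4$ we have $G_3(\tau)=1-4\tau/5$. For $\tau>5/4$ we have $s_3(\tau)=(4\tau-5)/15$, and
$$G_3(\tau)\ge6s_3(\tau)-3s_3(\tau)>0.$$
Thus the harmful set is the single point $5/4$.

For $M>3$ we have $G_M(5/4)<0$, so the harmful interval has nonempty interior. By continuity in $M$, it shrinks to $5/4$ as $M\downarrow3$.

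Multiplying $Q$ by a positive number multiplies the harmful set by that number. Hence every compact interval in $(0,\infty)$ is a finite union of harmful sets of such two-dimensional problems.

Finally, take the direct sum of finitely many of these problems. System (8) splits into blocks, a zero block of $\xi$ forces a zero block of $\eta$, and $\langle Q\xi,\eta-\xi\rangle$ is the sum of the contributions of the blocks. So the harmful set of the sum is the union of the harmful sets. The empty set is realized by $Q=I$. □

## 4. Augmented Lagrangian terms and inexact Hessians

For equality constraints, [7, Theorem 4.1] allows modifications that work whatever the objective function is. We now find all positive semidefinite modifications of this kind for inequality constraints.

Fix the constraints, $\bar x$ and $(\bar\lambda,\bar\mu)$. By adding a quadratic form in $x-\bar x$ to $f$, we can make $Q$ equal to any admissible matrix. Call a positive semidefinite $\Omega$ *always safe* if $Q+\Omega$ has the descent property for all these $Q$. Facets of $C$ are understood relative to its span.

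**Theorem 4.1.** *Let $\Omega$ be positive semidefinite.*

*(a) If $C$ has at most one facet, then $\Omega$ is always safe.*

*(b) If $C$ has exactly two facets $F_1$ and $F_2$, then $\Omega$ is always safe if and only if $\langle\Omega\xi,\eta\rangle\le0$ for all $\xi\in F_1$ and $\eta\in F_2$.*

*(c) If $C$ has at least three facets, then $\Omega$ is always safe if and only if $\Omega\xi=0$ for all $\xi\in C$.*

*Proof.* In case (a), $C\cup(-C)=\operatorname{span}C$. Corollary 2.4 therefore proves (a). It also proves sufficiency in (c).

For necessity in (b) and (c), suppose that $\langle\Omega\xi,\eta\rangle>0$ for points $\xi$ and $\eta$ in distinct facets $F_1$ and $F_2$. By continuity we may take them in the relative interiors of these facets. Choose $a^1,a^2\in C^*$ with $F_j=\{x\in C\mid\langle a^j,x\rangle=0\}$. Then $\langle a^2,\xi\rangle>0$ and $\langle a^1,\eta\rangle>0$.

After multiplying $\eta$ by a small positive number, the vector $z=\Omega(\xi-\eta)$ satisfies $\langle z,\eta\rangle>0$. The matrix

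$$Q_0=I-\frac{\eta\eta^{\mathrm T}}{\|\eta\|^2}+\frac{zz^{\mathrm T}}{\langle z,\eta\rangle}$$

is positive definite and maps $\eta$ to $z$. For $M>0$, the matrix
$$Q=Q_0+M\big(a^1(a^2)^{\mathrm T}+a^2(a^1)^{\mathrm T}\big)$$
satisfies SOSC. We have $w=Q\eta-z=M\langle a^1,\eta\rangle a^2$, so (8) holds. Moreover,

$$\langle Q\xi,\eta-\xi\rangle=\langle Q_0\xi,\eta-\xi\rangle+M\langle a^2,\xi\rangle\langle a^1,\eta\rangle,$$

which is positive for large $M$. Thus $\Omega$ is not always safe. This proves necessity in (b).

It also shows that an always safe $\Omega$ annihilates every vector lying in two facets. In case (c), $C$ has dimension at least three modulo its lineality space, and so is generated by such vectors. This completes (c).

It remains to prove sufficiency in (b). Write $C=V+\operatorname{cone}\{u,v\}$, where $V=F_1\cap F_2$ is the lineality space, $u\in F_1$ and $v\in F_2$. The hypothesis gives $\Omega V=\{0\}$ and $\langle\Omega u,v\rangle\le0$. Since $Q$ is positive definite on $V$, we may choose $u$ and $v$ to be $Q$-orthogonal to $V$.

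Suppose that a nondescent pair exists, and let the indices 1 and 2 denote coordinates along $u$ and $v$. Since $d\notin C\cup(-C)$, we may assume that $d_1>0>d_2$. By (9), $\langle Qd,d\rangle\le0$, which forces $\langle Qu,v\rangle>0$. Also $\eta_2=\xi_2-d_2>0$, so (8) gives $\langle w,v\rangle=0$. However,

$$\langle w,v\rangle=\eta_1\langle Qu,v\rangle+\eta_2\langle Qv,v\rangle-d_1\langle\Omega u,v\rangle-d_2\langle\Omega v,v\rangle>0,$$

a contradiction. □

**Corollary 4.2.** *Let $\tilde c>0$ and*
$$\Omega=\tilde c\,\big((h'(\bar x))^{\mathrm T}h'(\bar x)+(g_A'(\bar x))^{\mathrm T}g_A'(\bar x)\big).$$
*If $|A_0|\le2$, then $\Omega$ is always safe. If the gradients of the equality and active inequality constraints are linearly independent and $|A_0|\ge3$, then it is not.*

*Proof.* For $\xi,\eta\in C$,
$$\langle\Omega\xi,\eta\rangle=\tilde c\sum_{i\in A_0}\langle g_i'(\bar x),\xi\rangle\langle g_i'(\bar x),\eta\rangle.$$
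If $|A_0|\le2$, then $C$ has at most two facets, and each term vanishes when $\xi$ and $\eta$ lie in distinct facets. In the second case, $C$ has $|A_0|$ facets and $\Omega$ does not vanish on $C$. Apply Theorem 4.1. □

Example 3.1 is an instance of the negative statement, since there $\Omega=\tilde cI$.

We turn to arbitrary symmetric errors, measured in the spectral norm. Put
$$\varepsilon_*=\frac{\sigma^2}{2(\rho+\sigma)}.$$

**Theorem 4.3.** *Let $\sigma>0$ and $\rho\ge0$.*

*(a) Under the assumptions of Section 2 and the bounds (6), every symmetric $H$ with $\|H-Q\|\le\varepsilon_*$ has the descent property.*

*(b) For every $\varepsilon\in(\varepsilon_*,\sigma)$ there exist a problem (12) with $n=2$ satisfying (6), an admissible $H$ with $\|H-Q\|=\varepsilon$, and $\xi\in C$, such that (8) has a unique solution $\eta$ and $(\xi,\eta)$ is an ascent pair.*

*Proof.* (a) The matrix $H$ is admissible because $\varepsilon_*<\sigma$. Suppose that it has a nondescent pair. After scaling, $\xi=u$ and $\eta=tv$ with unit vectors $u,v\in C$ and $t>0$. Put
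$$a=\langle Qu,u\rangle,\qquad b=\langle Qv,v\rangle,\qquad M=\langle Qu,v\rangle.$$
Then $a,b\ge\sigma$ and $tM\ge a$. In particular, $M>0$, so $v\ne-u$ and $\|d\|<1+t$.

The equality in (9) gives $bt\le\|\Omega\|\,\|d\|$. Hence
$$\|\Omega\|>\frac{bt}{1+t}\ge\frac{ab}{a+M}.$$
The second bound in (6), applied to $u-v$, gives $M\le2\rho+(a+b)/2$. Therefore

$$\frac{a+M}{ab}\le\frac{3}{2b}+\frac1{2a}+\frac{2\rho}{ab}\le\frac1{\varepsilon_*}.$$

Thus $\|\Omega\|>\varepsilon_*$, a contradiction.

(b) Take unit vectors $u,v\in\mathbb R^2$ with $\langle u,v\rangle=-\omega$, where $0<\omega<1$. Define

$$C=\operatorname{cone}\{u,v\},\qquad\langle Qu,u\rangle=\langle Qv,v\rangle=\sigma,\qquad\langle Qu,v\rangle=M:=\sigma+\rho(1+\omega).$$

The form $Q-\sigma I$ is nonnegative on $C$. The vectors $u-v$ and $u+v$ are eigenvectors of $Q$, the first with eigenvalue $-\rho$ and the second with a positive eigenvalue. So (6) holds.

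Let $H=Q-\varepsilon I$ and $\xi=u$. Then $w=H\eta+\varepsilon u$, and $\langle w,u\rangle>0$ for every $\eta\in C$. Hence any solution of (8) is a multiple of $v$, and the unique solution is $\eta=\varepsilon\omega v/(\sigma-\varepsilon)$. As $\omega\uparrow1$,

$$\langle Q\xi,\eta-\xi\rangle=\frac{\varepsilon\omega M}{\sigma-\varepsilon}-\sigma\ \longrightarrow\ \frac{2\varepsilon(\rho+\sigma)-\sigma^2}{\sigma-\varepsilon}>0.$$

It suffices to take $\omega$ close to one. □

*Remark 3.* If $\|H-Q\|=\varepsilon<\sigma/2$, then (8) gives $\sigma\|\eta\|\le\varepsilon\|\xi-\eta\|$ for every $\xi\in\mathbb R^n$. Hence $\|\eta\|\le\varepsilon\|\xi\|/(\sigma-\varepsilon)$. By Lemma 2.2, short full steps then contract the distance to $\bar x$ near the solution. Guaranteeing descent requires an error bound that is smaller by the factor $1+\rho/\sigma$.

## 5. Consequences for the model algorithm

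We finally show that the loss of descent need not be transient. An iteration of [7, Algorithm 5.1] consists of the following steps.

1. Set $H_k$ equal to the Hessian of the Lagrangian.
2. Find a stationary point of (2), and choose $c_k$ satisfying (3).
3. If (4) fails, add $\tau_kI$ to $H_k$ and return to step 2.
4. Perform Armijo backtracking for $\varphi_{c_k}$ from the unit step, using $\Delta_k$ as the slope. Take $(\tilde\lambda^k,\tilde\mu^k)$ as the next dual iterate.

We use the parameters of the experiments in [7]: zero initial multipliers, $\tau_k=2\max\{1,\|(\lambda^k,\mu^k)\|\}$, $\gamma=10^{-9}$, and Armijo constant $0.1$. The proof works for any $\gamma\in(0,1]$ and any Armijo constant in $(0,1/2]$.

**Theorem 5.1.** *Let $0<\sigma<1$ and $\sigma^2<\varepsilon<\sigma$. Consider (12) with $C=\mathbb R^2_+$, and let step 1 use $H$ instead of $Q$, where*

$$Q=\begin{pmatrix}\sigma&1\\1&\sigma\end{pmatrix},\qquad H=\begin{pmatrix}\sigma&1+\varepsilon\\1+\varepsilon&\sigma\end{pmatrix}.$$

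*There is an open set of starting points, with $\bar x=0$ in its closure, for which the following holds whichever stationary points are computed. The matrix is modified at every iteration, and*
$$x^{k+1}=\frac{2}{2+\sigma}\,x^k\ne0\qquad\text{for all }k\ge1.$$

*Proof.* For $\xi=(1,0)$, the vector in (8) is
$$w=\big(\sigma\eta_1+(1+\varepsilon)\eta_2,\ (1+\varepsilon)\eta_1+\sigma\eta_2-\varepsilon\big).$$
The unique solution is $\eta=(0,\varepsilon/\sigma)$, and $\langle Q\xi,\eta-\xi\rangle=\varepsilon/\sigma-\sigma>0$. By Remark 1, for small $\vartheta>0$, all stationary points give ascent at every point of
$$U=\{x\mid0<x_1<1,\ 0\le x_2<\vartheta x_1\}.$$

Suppose that $x^k=x\in U$ and $\|\mu^k\|\le1$. The first direction is rejected, and the matrix becomes $H+2I$. Note that $H+2I\succeq I$ and $H+2I\succeq Q$. Put

$$y=\left(\frac{2x_1+\varepsilon x_2}{2+\sigma},\,0\right),\qquad\nu=(1+\varepsilon)y_1-\varepsilon x_1-2x_2.$$

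For $x_2=0$ we have $\nu=(2-\varepsilon\sigma)x_1/(2+\sigma)$. After decreasing $\vartheta$, we therefore have $0<y_1<x_1$ and $0<\nu<x_1$ throughout $U$. Thus $p^k=y-x$ is the unique solution of the shifted subproblem, with multiplier $(0,\nu)$ of norm less than one.

By (7), $\Delta_k\le-\langle(H+2I)p^k,p^k\rangle$, so (4) holds. Also,
$$f(y)-f(x)=\Delta_k+\tfrac12\langle Qp^k,p^k\rangle\le\tfrac12\Delta_k.$$
Both $x$ and $y$ are feasible, so the unit step is accepted and $x^{k+1}=y\in U$. Induction proves the assertion for every $x^0$ in the interior of $U$. □

Here $\rho=1-\sigma$ and $\varepsilon_*=\sigma^2/2$, so this behavior begins at twice the bound of Theorem 4.3. For instance, take $\sigma=10^{-3}$ and $\varepsilon=2\cdot10^{-6}$, and start on the positive $x_1$-axis.

- The exact Hessian gives the solution in one step.
- Full steps with $H$, without the descent test, multiply the distance to the solution by $0.002$ at each iteration.
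- The algorithm with $H$ and the descent test multiplies it by about $0.9995$.

The model algorithm returns to the zero shift at every iteration. This feature matters even when exact Hessians are available.

*Example 5.2.* Suppose that each iteration first tries half of the previously accepted shift, and doubles the shift after each failure of (4). Let the subproblems be solved globally.

For $T\ge2$, take unit vectors $u,v\in\mathbb R^2$ with $\langle u,v\rangle=\omega=\sqrt{(T+1)/(T+2)}$. Consider (12) with

$$C=\operatorname{cone}\{u,v\},\qquad\langle Qu,u\rangle=2,\qquad\langle Qv,v\rangle=1,\qquad\langle Qu,v\rangle=2T+2.$$

At $\xi=u$, the subproblem minimizes $\frac12\langle(Q+\tau I)\eta,\eta\rangle-\tau\langle u,\eta\rangle$ over $C$. For $0<\tau\le2T$ its matrix is indefinite, so the minimum lies on an edge. The two candidates and their values are

$$\frac{\tau}{\tau+2}\,u\ \text{ with value }\ -\frac{\tau^2}{2(\tau+2)},\qquad\frac{\tau\omega}{\tau+1}\,v\ \text{ with value }\ -\frac{\tau^2\omega^2}{2(\tau+1)}.$$

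For $T<\tau<2T$, the first candidate is optimal. It gives $\Delta_k=-(\tau+2)\|p^k\|^2$, and the unit step is accepted. For $T/2<\tau<T$, the second is optimal. It gives ascent, since $(2T+2)\tau\omega/(\tau+1)>3\omega>2$.

Now start on the ray through $u$, with previous shift $\tau\in(T,2T)$. The method rejects $\tau/2$ and accepts $\tau$ at every iteration. It converges linearly with ratio $\tau/(\tau+2)$, which is arbitrarily close to one for large $T$. Yet the zero shift would be accepted at any of these iterates, and would give the solution.

The descent theorem of [7] thus extends to errors of norm at most $\varepsilon_*$, to nonnegative shifts outside $\sigma W(\rho/\sigma)$, and to the positive semidefinite terms of Theorem 4.1. None of these ranges can be enlarged without further assumptions. We have not determined the exact range of harmful shifts when only global solutions of the subproblems are allowed; for large $\rho/\sigma$, Remark 2 locates its endpoints up to constant factors.

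## References

[1] J. Bochnak, M. Coste, and M.-F. Roy. Real Algebraic Geometry. Springer, Berlin, 1998.

[2] R.H. Byrd, F.E. Curtis, and J. Nocedal. An inexact Newton method for nonconvex equality constrained optimization. Math. Program. 122 (2010), 273–299.

[3] N.-Y. Chiang and V.M. Zavala. An inertia-free filter line-search algorithm for large-scale nonlinear programming. Comput. Optim. Appl. 64 (2016), 327–354.

[4] P.E. Gill and E. Wong. Convexification schemes for SQP methods. Technical Report CCoM-14-06, University of California, San Diego, 2014.

[5] N.I.M. Gould and D.P. Robinson. A second derivative SQP method with imposed descent. Technical Report 08/09, Oxford University Computing Laboratory, 2008.

[6] A.F. Izmailov and M.V. Solodov. Newton-Type Methods for Optimization and Variational Problems. Springer, Cham, 2014.

[7] A.F. Izmailov and M.V. Solodov. Some new facts about sequential quadratic programming methods employing second derivatives. Optim. Methods Softw. 31 (2016), 1111–1131.

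[8] J. Kyparisis. On uniqueness of Kuhn–Tucker multipliers in nonlinear programming. Math. Program. 32 (1985), 242–246.

[9] J. Nocedal and S.J. Wright. Numerical Optimization. 2nd edition. Springer, New York, 2006.

[10] S.M. Robinson. Stability theory for systems of inequalities. Part I: Linear systems. SIAM J. Numer. Anal. 12 (1975), 754–769.

[11] S.M. Robinson. Generalized equations and their solutions. Part II: Applications to nonlinear programming. Math. Program. Study 19 (1982), 200–221.
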